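# Minimax Regret of Price-Based Scheduling in Energy Communities with Deferrable and Price-Elastic Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an energy community under Net Energy Metering whose members have renewable generation, price-elastic demand, and electric vehicles with deadlines and rate limits. The coordinator has no statistical model, and its performance is measured by the worst-case welfare loss (regret) against a clairvoyant schedule. We show that one clearing price per interval, with closed-form household bids, balances the budget and keeps the regret below $1/e$ times the tariff spread times the flexible charging energy. This holds for every community size, traffic level, and sample path. A bid parameter trades the regret against the most a member can lose relative to the utility's tariff. For identical charging sessions satisfying a divisibility condition, the resulting curve is the exact Pareto frontier of all causal revenue-adequate mechanisms, centralized ones included. In particular, requiring individual rationality on every path can cost the entire value of flexibility. Over $K$ repetitions of such sessions, allowing each member any fixed positive total loss reduces this additional cost to $\Theta(\sqrt{K\log K})$ per household. For arbitrary sessions known in advance, a clearing price with coordinated bids attains the centralized minimax regret exactly. The lower bounds use price-elastic demand, and households are assumed to submit the prescribed bids.

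## I. Introduction

We study how well prices can coordinate flexible demand when the law of future supply and demand is unknown. The setting is the energy community of Jeon, Tong, and Zhao [1], [2]. A coordinator represents $N$ households under the Net Energy Metering (NEM) tariff, paying $\pi^+$ for net imports and receiving $\pi^-<\pi^+$ for net exports. Its internal prices must cover the utility bill and give members a reason to stay.

The optimal centralized schedule has three zones. When renewables are scarce, electric vehicles (EVs) charge as little as their deadlines allow. When renewables are abundant, EVs charge as much as they can. In the *net-zero zone* between the two, the community must divide its generation among competing loads. The Threshold Pricing Rule (TPR) of [1] implements the outer zones and posts the NEM tariff in the middle. It needs no model, and it is asymptotically optimal in light traffic, where the net-zero zone is rarely visited. Its loss in that zone is posed as an open problem in [2].

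This leads to a broader question: what is the best that *any* model-free mechanism can do, and can a uniform price achieve it?

The difficulty is that a kilowatt-hour in the net-zero zone may be worth strictly more than $\pi^-$ and strictly less than $\pi^+$. An EV owner who buys it from a neighbor gains if energy later becomes scarce, and loses if her own panels later cover the charge. A mechanism that never leaves a member worse off must forgo such trades. We determine how much welfare this costs and how much is recovered when members accept a bounded risk.

### A. Related works

Community pricing under NEM includes the ex post settlement of [3] and the dynamic NEM of Alahmed and Tong [4], which clears the net-zero zone for static demand. Our price is the dynamic NEM price applied to bids. The new issue is what a deadline-constrained load should bid. The market maker of [5] is efficient ex ante, given probabilistic beliefs. For deferrable loads, it is known that no causal scheduler matches the clairvoyant one in general [6].

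A single EV facing uncertain prices solves a one-way trading problem [7]. Without a rate limit, the minimax regret over $n$ periods is $(1-1/n)^n$ [8], the constant in the Hill–Kertz prophet inequality [9]. Our bid borrows the idea of buying just enough to keep pace with a benchmark [7], [10]. It also keeps a record of the best units seen, as in allocation with free disposal [11].

Our frontier is related to consistency–robustness tradeoffs for online algorithms with predictions [12]–[15]. The closest work is by Lindermayr, Megow, and Paul [15]. Building on [13] and [16], they obtain the curve (3) below as an achievable multiplicative tradeoff for $n$-stage vertex-weighted matching, known to be tight for $n=2$ [13]. Thus the formula is not new. Their algorithm is centralized, and their model has neither rate limits nor price-elastic demand. We attain the curve with both features through individual bids, identify the effective number of stages of a charging session, and prove a converse for every integer $n\ge2$. Our converse does not apply to their matching problem.

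Bounding a joint regret by a sum of individual regrets also appears in multi-agent control [17]. Our treatment of repeated sessions adapts the technique of learning with constant regret to a baseline [18], [19].

### B. Summary of results and contributions

Let $\Delta=\pi^+-\pi^-$, and let $F_j$ be the flexible energy of charging session $j$, defined in (2). At prices in $[\pi^-,\pi^+]$, rescheduling the session can save at most $\Delta F_j$.

*1) Limits of centralized scheduling:* For communities with identical sessions and price-elastic demand, Theorem 1 bounds the regret of every causal revenue-adequate mechanism from below in terms of the loss its members may suffer. If no member may ever lose, the worst-case regret is at least $\Delta\sum_jF_j$. TPR can lose this amount even against the optimal policy for a known model (Proposition 1).

*2) A pricing rule that meets the limits:* The Clearing Price Rule with *ledger bids* has regret below $\Delta\sum_jF_j/e$ for arbitrary sessions revealed on arrival. For identical sessions satisfying a divisibility condition, its one-parameter family matches Theorem 1 along the entire frontier (Theorem 2). For arbitrary sessions known in advance, the same price with coordinated bids is exactly minimax optimal (Theorem 3).

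*3) Individual rationality over repeated sessions:* Suppose each member accepts a fixed total loss $B>0$ over $K$ sessions. The $1/e$ guarantee then holds up to $O(\sqrt{K\log K})$ per household, and the order of this term is optimal. The community also tracks the best of any fixed finite set of centralized policies at the same rate. If that set contains the optimal policy for the true model, the welfare per session approaches the dynamic programming optimum at every traffic level (Theorem 4).

**Table I. Major symbols**

| Symbol | Description |
|---|---|
| $r_{i,t},\,p_{i,t},\,c_{i,t}$ | Generation, non-deferrable demand, and charging of household $i$ |
| $D_j,\,T_j,\,\bar c$ | Demand and window length of session $j$; charging limit |
| $F_j,\,n_j$ | Flexible energy and effective number of stages |
| $\lambda_t$ | Community price |
| $W,\,W^*$ | Realized and clairvoyant welfare |
| $S_i,\,S_i^{\rm NEM}$ | Surplus inside and outside the community |
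| $\theta_n(\kappa),\,\varepsilon_n(\kappa)$ | Regret and exposure coefficients |

## II. Problem Formulation

Intervals are indexed by $t\in[T]=\{1,\dots,T\}$ and households by $i\in[N]$. We write $x^+=\max\{x,0\}$, and $\operatorname{clip}(x;a,b)$ for the point of $[a,b]$ nearest to $x$.

### A. Household demand and energy resources

*1) Deferrable demand:* Household $i$ has a set $\mathcal J_i$ of charging sessions with disjoint windows. Session $j$ has a window of $T_j$ consecutive intervals and a demand $D_j\le\bar cT_j$. Its feasible schedules form the set

$$\mathcal C_j=\Big\{\boldsymbol c\in[0,\bar c]^{T_j}:\ \textstyle\sum_tc_t=D_j\Big\}.$$

With remaining demand $d$ and $\tau$ remaining intervals, feasibility requires a charge between

$$m=(d-(\tau-1)\bar c)^+\quad\text{and}\quad M=\min\{d,\bar c\}.\tag{1}$$

A session with only one feasible schedule is an inelastic load, so we assume $T_j\ge2$ and $0<D_j<\bar cT_j$. Define the *flexible energy* and the *effective number of stages* by

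$$F_j=\min\{D_j,\ \bar cT_j-D_j\},\qquad n_j=\frac{T_j\min\{\bar c,F_j\}}{F_j}\ \ge 2.\tag{2}$$

A session is *regular* if $F_j\le\bar c$, or if $F_j/\bar c$ is an integer dividing $T_j$. In that case $n_j$ is an integer.

*2) Non-deferrable demand and generation:* Household $i$ generates $r_{i,t}\ge0$. It consumes $p_{i,t}$ from a compact interval $I_{i,t}$, with continuous concave utility $U_{i,t}$. Inelastic demand corresponds to a one-point interval.

### B. Welfare, regret, and pricing constraints

The net consumptions are $z_{i,t}=p_{i,t}+c_{i,t}-r_{i,t}$ and $z_t=\sum_iz_{i,t}$. The NEM payment is $P(z)=\max\{\pi^+z,\pi^-z\}$, and the community welfare is

$$W=\sum_t\Big[\sum_iU_{i,t}(p_{i,t})-P(z_t)\Big].$$

A *scenario* specifies all sessions and all $(r_{i,t},I_{i,t},U_{i,t})$. Let $W^*$ be the largest feasible welfare in the scenario. The *regret* is $W^*-W$.

A *mechanism* is any causal rule that selects feasible consumptions and household payments. It may control all devices directly and may randomize, in which case welfare and surpluses are averaged over its randomness. The surplus $S_i$ is household $i$'s total utility minus its payments.

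Outside the community, household $i$ would follow a causal *stand-alone policy* under NEM. We denote its charging by $c^\circ_{i,t}$ and its realized surplus by $S_i^{\rm NEM}$.

**Definition 1 (Revenue adequacy).** A mechanism is revenue adequate if the payments collected in each interval total at least $P(z_t)$. It is budget balanced if equality holds.

**Definition 2 (Exposure).** Household $i$ has exposure $L_i\ge0$ if $S_i\ge S_i^{\rm NEM}-L_i$ in every scenario under consideration. Zero exposure for all households is *pathwise individual rationality*.

Every scenario is a degenerate stochastic model. Hence a single mechanism that is individually rational in expectation under all models is pathwise individually rational.

### C. Model assumptions

- **A1)** The data of interval $t$, including sessions that begin at $t$, are revealed at the start of that interval. They are exogenous and otherwise arbitrary.
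- **A2)** All sessions are completed. In [1], this follows from a marginal incompletion penalty above $\pi^+$.
- **A3)** Households submit the prescribed bids and do not manipulate the price.
- **A4)** A stand-alone household without an EV maximizes its surplus in each interval. One without non-deferrable demand follows the optimal procrastination policy $c^\circ=\operatorname{clip}(r;m,M)$ of [1].

A4 is used only for lower bounds. The guarantees of our pricing rule hold for arbitrary causal stand-alone policies.

## III. Limits of Centralized Scheduling

### A. The tradeoff between regret and exposure

For real $n\ge2$ and $\kappa\in[0,1]$, define

$$\theta_n(\kappa)=\Big(1-\frac\kappa n\Big)^n,\qquad \varepsilon_n(\kappa)=\theta_n(\kappa)-(1-\kappa).\tag{3}$$

The pair $(\theta_n,\varepsilon_n)$ equals $(1,0)$ at $\kappa=0$. At $\kappa=1$, both coordinates equal $(1-1/n)^n$, which increases to $1/e$ with $n$.

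**Theorem 1 (Lower bound).** *Consider $2Q$ households, $Q$ of which hold one session each. These sessions share a window of length $T_0$ and a demand, with flexible energy $F$. Let $n=\lfloor T_0/\lceil F/\bar c\rceil\rfloor$, and assume $n\ge2$. Suppose a mechanism has regret at most $R\cdot\Delta QF$ for all renewables and non-deferrable demands.*

*(a) Then $R\ge(1-1/n)^n$.*

*(b) Suppose also that it is revenue adequate, with total exposure $\sum_iL_i=L\cdot\Delta QF$. Then for every $\kappa\in(0,1]$, with $\gamma=(1-\kappa/n)^{n-1}$,*

$$(1-\gamma)\big(R-\theta_n(\kappa)\big)+\gamma\big(L-\varepsilon_n(\kappa)\big)\ge0.\tag{4}$$

*In particular, $L=0$ forces $R\ge1$.*

For regular sessions, $n$ equals $n_j$ in (2). The proof is in Appendix A. In the scenarios used there, the neighbors offer increasingly attractive trades, which may stop at any time. If the offers last to the end, the EV owners would have done best on their own. Early trades protect against the first event and lose money in the second.

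### B. The loss of threshold pricing

In the net-zero zone, TPR posts the NEM tariff and households act as stand-alone customers. It therefore makes none of these trades.

**Proposition 1 (Loss of TPR).** *In the community of Theorem 1, for every $\eta>0$ there is a scenario in which TPR has regret at least $(1-\eta)\Delta QF$.*

The proof is in Appendix A. If this scenario is taken as the known model, the optimal centralized policy attains $W^*$. The gap between TPR and the dynamic programming optimum can thus grow linearly with the community size.

## IV. Clearing Price Rule and Properties

### A. Clearing Price Rule (CPR)

A *bid* assigns to each price $\lambda\in[\pi^-,\pi^+]$ a nonempty interval of acceptable quantities, and has a compact graph. Household $i$ submits a charging bid $\mathcal B_{i,t}(\lambda)\subseteq[m,M]$, equal to $\{0\}$ when its charger is empty. It also submits its demand curve for the non-deferrable load. The aggregate bid is

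$$Z_t(\lambda)=\sum_i\Big(\mathcal B_{i,t}(\lambda)+\operatorname*{arg\,max}_{p\in I_{i,t}}\{U_{i,t}(p)-\lambda p\}-r_{i,t}\Big).$$

**Definition 3 (Clearing Price Rule).** The coordinator applies the first case that holds.

1. If $\min Z_t(\pi^+)\ge0$, set $\lambda_t=\pi^+$ and $z_t=\min Z_t(\pi^+)$.
2. If $\max Z_t(\pi^-)\le0$, set $\lambda_t=\pi^-$ and $z_t=\max Z_t(\pi^-)$.
3. Otherwise, choose $\lambda_t$ with $0\in Z_t(\lambda_t)$ and set $z_t=0$.

Quantities are selected from the bids at $\lambda_t$ so that the net consumption is $z_t$. Household $i$ pays $\lambda_tz_{i,t}$.

The price in the third case exists. The sets $\{\lambda:\min Z_t(\lambda)\le0\}$ and $\{\lambda:\max Z_t(\lambda)\ge0\}$ are nonempty and closed, and they cover $[\pi^-,\pi^+]$. Hence they intersect.

Let $\boldsymbol c_j$ be the realized schedule of session $j$, and let $\boldsymbol\lambda\cdot\boldsymbol c_j$ be its cost at the realized prices.

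**Proposition 2 (Budget balance and decomposition).** *CPR is budget balanced. Moreover, let $W'_{\mathcal S}$ be the welfare that a coalition $\mathcal S\subseteq[N]$ would obtain as a separate NEM customer from any feasible schedule $(\boldsymbol p',\boldsymbol c')$, causal or not. Then*

$$W'_{\mathcal S}-\sum_{i\in\mathcal S}S_i\le\sum_{i\in\mathcal S}\sum_{j\in\mathcal J_i}\boldsymbol\lambda\cdot(\boldsymbol c_j-\boldsymbol c'_j).\tag{5}$$

*Proof:* In all three cases $\lambda_tz_t=P(z_t)$, which gives budget balance and $\sum_iS_i=W$. Since $P(z)\ge\lambda_tz$ for every $z$,

$$W'_{\mathcal S}\le\sum_{i\in\mathcal S}\sum_t\big[U_{i,t}(p'_{i,t})-\lambda_t(p'_{i,t}+c'_{i,t}-r_{i,t})\big].$$

Subtract $\sum_{i\in\mathcal S}S_i$, and use that $p_{i,t}$ maximizes $U_{i,t}(p)-\lambda_tp$. ∎

Taking $\mathcal S=\{i\}$ shows that a household can always secure its NEM surplus by bidding its stand-alone charge. Any exposure under CPR is therefore voluntary.

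### B. Household response: the ledger bid

By (5), it suffices to design a bid for one session that performs well on every price sequence. In this subsection we drop the index $j$ and number the window $1,\dots,T$.

A session that charges for at most half of its window chooses when to charge. Any other session chooses when to idle. Accordingly, set

$$(u_t,X_t)=\begin{cases}\big(c_t,\ (\pi^+-\lambda_t)/\Delta\big),&D\le\bar cT/2\quad\text{(charging form)},\\[2pt] \big(\bar c-c_t,\ (\lambda_t-\pi^-)/\Delta\big),&D>\bar cT/2\quad\text{(idling form)}.\end{cases}\tag{6}$$

In both forms $X_t\in[0,1]$, and the feasible schedules are the $\boldsymbol u\in[0,\bar c]^T$ with $\sum_tu_t=F$. For any two feasible schedules,

$$\boldsymbol\lambda\cdot(\boldsymbol c-\boldsymbol c')=\Delta\sum_tX_t(u'_t-u_t)\ \le\ \Delta F.\tag{7}$$

Thus $X_t$ is the normalized saving per unit of $u_t$. Every feasible $u_t$ is at most $\hat c:=\min\{\bar c,F\}$, and $\hat cT=nF$. Let $\underline u_t$ and $\overline u_t$ be the bounds (1) with $d$ replaced by $F-\sum_{s<t}u_s$. Let $a_t$ be the stand-alone charge in the coordinates (6), which the household obtains by simulating its stand-alone policy.

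**Definition 4 (Ledger bid).** Fix $\kappa\in(0,1]$, and put $\theta=\theta_n(\kappa)$ and $\delta=1-\kappa$. The *ledger* is a nondecreasing step function $y_t$ on $[0,F)$, starting from $y_0\equiv\theta$. In interval $t$, define for each candidate value $X$ the target

$$h_t(s;X)=\begin{cases}X+\delta,&0\le s<a_t,\\ X,&a_t\le s<\hat c,\\ 0,&\hat c\le s<F,\end{cases}$$

and the request

$$x_t(X)=\frac1X\int_0^F\big(h_t(s;X)-y_{t-1}(s)\big)^+ds,\qquad x_t(0)=0.\tag{8}$$

For $X<1$, the bid is $u_t=\operatorname{clip}(x_t(X);\underline u_t,\overline u_t)$. For $X=1$, it is the interval from this value up to $\overline u_t$. After clearing, $y_t$ is the nondecreasing rearrangement of $\max\{y_{t-1},h_t(\cdot\,;X_t)\}$. For $\kappa=0$, the bid is $u_t=a_t$.

The ledger records the best savings offered so far, with a floor $\theta$ and a bonus $\delta$ on the units that the stand-alone policy takes. The request earns exactly the amount by which the ledger improves.

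The request is continuous in $X$, because it vanishes for $X\le\theta-\delta$ and $\theta>\delta$. So the definition gives a valid bid. The ledger takes at most $2t+1$ values, and the computation for a session does not depend on $N$.

**Proposition 3 (Guarantee of the ledger bid).** *For every $\kappa\in[0,1]$, every price sequence, and every selection from the bids, the schedule $\boldsymbol u$ is feasible and satisfies*

$$\sum_tX_tu_t\ \ge\ \max_{\boldsymbol u'\ {\rm feasible}}\sum_tX_tu'_t-\theta_n(\kappa)F,\tag{9}$$

$$\sum_tX_tu_t\ \ge\ \sum_tX_ta_t-\varepsilon_n(\kappa)F.\tag{10}$$

The proof is in Appendix B. Its main step shows that the requests never total more than $F$, although they pursue two benchmarks at once.

### C. Minimax optimality

**Theorem 2 (Optimal model-free pricing).** *Suppose each session $j$ uses a ledger bid with any $\kappa_j\in[0,1]$. Write $\theta_j=\theta_{n_j}(\kappa_j)$ and $\varepsilon_j=\varepsilon_{n_j}(\kappa_j)$. For every $N$ and every scenario, CPR is budget balanced and has the following properties.*

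*(a) The regret is at most $\Delta\sum_j\theta_jF_j$. If all $\kappa_j=1$, every $\theta_j$ is below $1/e$.*

*(b) Each household has $S_i\ge S_i^{\rm NEM}-\Delta\sum_{j\in\mathcal J_i}\varepsilon_jF_j$.*

*(c) No coalition $\mathcal S$, even a clairvoyant one, can gain more than $\Delta\sum_{i\in\mathcal S}\sum_{j\in\mathcal J_i}\theta_jF_j$ by leaving.*

*In the community of Theorem 1 with regular sessions, (a) and (b) cannot be improved. The minimax regret over all mechanisms is $(1-1/n)^n\Delta QF$. The Pareto frontier of worst-case regret and total exposure over all revenue-adequate mechanisms is*

$$\big\{\Delta QF\cdot(\theta_n(\kappa),\varepsilon_n(\kappa)):\ 0\le\kappa\le1\big\}.$$

*Proof:* Combining (5), (7), and (9) gives (c), and (a) is the case $\mathcal S=[N]$. Applying (5) to $\mathcal S=\{i\}$ and its stand-alone schedule, together with (7) and (10), gives (b). A common value of $\kappa$ therefore attains each point of the curve.

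Conversely, let $(R,L)$ be an attainable normalized pair. Theorem 1(a) gives $R\ge\theta_n(1)$. If $R\ge1$, the pair is dominated by the point with $\kappa=0$. Otherwise $R=\theta_n(\kappa)$ for some $\kappa\in(0,1]$, and (4) gives $L\ge\varepsilon_n(\kappa)$. ∎

For small $\kappa$, we have $1-\theta_n\approx\kappa$ and $\varepsilon_n\approx(1-1/n)\kappa^2/2$. A small exposure thus reduces the regret by an amount of the order of its square root.

For $\kappa>0$, the smallest acceptable charge at $\pi^+$ is $m$, and the largest at $\pi^-$ is $M$. Up to ties, CPR with ledger bids therefore agrees with TPR in the outer zones. If the community stays in the net-producing zone, the price is constant and (5) shows that the regret is zero. This is the event whose probability tends to one in the light-traffic regime of [1].

### D. Arbitrary collections of sessions

When sessions differ, their worst cases need not coincide, and the sum in Theorem 2(a) may be conservative. A uniform price still loses nothing against central control.

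Fix the sessions, and let $\mathcal C=\prod_j\mathcal C_j$. Consider a single buyer who sees an arbitrary price $\lambda_t\in[\pi^-,\pi^+]$ and then chooses all charges for interval $t$. Define

$$\mathcal R(\mathcal C)=\inf_{\text{causal strategies}}\ \sup_{\boldsymbol\lambda}\ \max_{\boldsymbol c'\in\mathcal C}\ \sum_j\boldsymbol\lambda\cdot(\boldsymbol c_j-\boldsymbol c'_j).$$

**Theorem 3 (Equivalence of pricing and central control).** *Suppose the sessions are known in advance. The minimax regret of all mechanisms, over all renewables and non-deferrable demands, equals $\mathcal R(\mathcal C)$. It is attained by CPR with a joint bid for the total charge.*

The proof is in Appendix C. It uses only that $\mathcal C$ is compact and convex, so it also covers lossless batteries. We make no claim that the joint bid is efficiently computable.

Theorems 2 and 3 give $\mathcal R(\mathcal C_j)=(1-1/n_j)^{n_j}\Delta F_j$ for a regular session. The ledger bid with $\kappa=1$ is then the response that a price-taking household would choose to minimize its own worst-case regret.

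## V. Repeated Charging Sessions

Theorem 2 charges an exposure for each session, but a member may care only about its total bill. We now show that one fixed reserve can replace all of these exposures.

Assume that each household has at most $K$ sessions and that $\Delta F_j\le G$ for all $j$, with $K$ and $G$ known. The coordinator may also simulate a set $\mathcal V$ of $H\ge0$ causal centralized policies, such as the optimal policies of several candidate models. It sends their recommended charges to the households before bidding.

Fix a reserve $B>0$ and a step size $\eta\in(0,1/2]$. Number a household's sessions $j=1,2,\dots$. In session $j$, it considers $H+1$ schedules $\boldsymbol c^\nu_j$: the recommendations, and a virtual copy of the session that uses the ledger bid with $\kappa=1$. It assigns them weights summing to one,

$$q_j^\nu\propto\exp\Big(-\frac1G\sqrt{\frac{8\ln(H+1)}K}\ \sum_{j'<j}\boldsymbol\lambda\cdot\boldsymbol c^\nu_{j'}\Big).$$

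The *reserve bid* is the mixture

$$\boldsymbol c_j=(1-w_j)\,\boldsymbol c_j^\circ+w_j\sum_\nu q_j^\nu\boldsymbol c_j^\nu,\qquad w_j=\min\{1,\ \eta A_{j-1}/G\},\tag{11}$$

where $A_0=B$ and $A_j=A_{j-1}+\boldsymbol\lambda\cdot(\boldsymbol c_j^\circ-\boldsymbol c_j)$. The household departs further from its stand-alone schedule as its savings accumulate.

In each interval, (11) is an affine image of the virtual ledger bid, so it is a valid bid. The accepted quantity determines the virtual charge, and the resulting schedule is feasible by convexity.

**Theorem 4 (The cost of individual rationality over $K$ sessions).** *Let*

$$\mathcal E=G\Big[\eta K+\frac1\eta\Big(\ln\frac G{\eta B}\Big)^++\sqrt{\tfrac12K\ln(H+1)}\Big].$$

*(a) In every scenario, CPR with reserve bids is budget balanced, gives each household $S_i\ge S_i^{\rm NEM}-B$, and satisfies*

$$W\ \ge\ \max\Big\{W^*-\Delta\sum_j(1-1/n_j)^{n_j}F_j,\ \ \max_{\nu\in\mathcal V}W^\nu\Big\}-N\mathcal E.$$

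*Here $W^\nu$ is the welfare of policy $\nu$, and that term is omitted if $H=0$. For fixed $B$, $G$, and $H$, the choice $\eta=\min\{1/2,\sqrt{\ln K/K}\}$ gives $\mathcal E=O(\sqrt{K\ln K})$.*

*(b) Repeat the window of Theorem 1 $K$ times, with regular sessions. Among revenue-adequate mechanisms with exposure $B$ per household, the minimax regret is*

$$\begin{cases}\Delta QF\cdot K,&B=0,\\[2pt] \Delta QF\cdot\big[(1-1/n)^nK+\Theta(\sqrt{K\ln K})\big],&B>0\text{ fixed},\ K\to\infty.\end{cases}$$

The proof is in Appendix D. Suppose the scenario is random and $\mathcal V$ contains the optimal centralized policy for its law. Taking expectations in (a) places the community within $N\mathcal E$ of the dynamic programming optimum, with no condition on traffic or correlation. If every candidate model is wrong, the regret and exposure guarantees remain valid.

## VI. Numerical Illustration

We evaluate the frontier for the parameters of [1]: $(\pi^+,\pi^-)=(0.5,0.2)$ dollars per kWh, 15-minute intervals, and a 7.2 kW charger. A session requesting 10.8 kWh in six hours is regular, with $n=4$ and $\Delta F=3.24$ dollars. Table II lists the values of (3) for this session. They are worst-case values, not simulation averages.

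**Table II. Optimal guarantees per session, in dollars**

| $\kappa$ | 0 | 1/4 | 1/2 | 3/4 | 1 |
|---|---|---|---|---|---|
| Regret | 3.24 | 2.50 | 1.90 | 1.41 | 1.03 |
| Exposure | 0 | 0.07 | 0.28 | 0.60 | 1.03 |

By Proposition 1, the worst-case regret of TPR is at least that of the first column. An exposure of 28 cents lowers this figure by 41%.

## VII. Conclusions

A uniform clearing price with ledger bids gives sample-path guarantees on welfare and member surplus for every community size and traffic level. For identical regular sessions, no causal revenue-adequate mechanism has a better tradeoff between the two. Exact pathwise individual rationality can cost the whole value of flexibility, whereas any fixed positive reserve makes its additional cost per session vanish.

Three questions remain. Our lower bounds use price-elastic demand, and smaller constants may be possible when all non-deferrable demand is inelastic. For irregular sessions, Theorem 3 identifies the minimax regret but gives no closed form. Finally, we have not analyzed households that bid to move the price.

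## Appendix A: Proofs of Theorem 1 and Proposition 1

### A. A family of hard scenarios

Let $k=\lceil F/\bar c\rceil$. Split the window into $n$ consecutive blocks, each with at least $k$ intervals and the last with exactly $k$. Fix $\beta\in(0,1)$, and put $\xi_b=\beta^{n-b}$ and $\gamma=\beta^{n-1}$.

For $\ell\in[n]$, scenario $\ell$ is defined as follows.

- Set $X_t=\xi_b$ in each block $b\le\ell$, and $X_t=0$ in later blocks. Let $v_t\in[\pi^-,\pi^+]$ be the price corresponding to $X_t$ under (6).
- The $Q$ EV owners have no non-deferrable demand. The other $Q$ households, the *neighbors*, have $I_{i,t}=[0,\bar c]$ and $U_{i,t}(p)=v_tp$.
- Set $g_t=F/k$ in the last block of scenario $n$, and $g_t=0$ otherwise. In the charging form, each owner generates $g_t$ and each neighbor generates $\bar c$. In the idling form, each owner generates $\bar c-g_t$ and each neighbor generates nothing.

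Scenarios $\ell$ and $n$ agree through block $\ell$. Let $W^{\rm NEM}=\sum_iS_i^{\rm NEM}$. Put $\rho_\ell=\xi_\ell$ for $\ell<n$, and $\rho_n=0$.

**Lemma 1.** *In scenario $\ell$, $W^*-W^{\rm NEM}=\Delta QF\rho_\ell$. If $\ell$ is random with $\Pr(\ell\ge b)=\beta^{b-1}$ for $b\in[n]$, then every mechanism satisfies $\mathbb E[W-W^{\rm NEM}]\le0$. Moreover,*

$$\mathbb E\rho_\ell=(n-1)(1-\beta)\gamma.$$

*Proof:* In both forms, A4 says that a stand-alone owner chooses $a_t=\operatorname{clip}(g_t;\underline u_t,\overline u_t)$. Since $k\bar c\ge F$, this is zero before the last block.

In scenario $n$, we have $a_t=g_t$ throughout, so the owner never trades with the utility. In the other scenarios, the owner trades only in the last block, where $X_t=0$. There it imports at $\pi^+=v_t$ in the charging form, or exports at $\pi^-=v_t$ in the idling form. A stand-alone neighbor does best by consuming exactly its generation. Writing $r_t=\sum_ir_{i,t}$, we obtain

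$$W^{\rm NEM}=\sum_tv_t\Big(r_t-\sum_ic^\circ_{i,t}\Big).$$

For any schedule, $P(z_t)\ge v_tz_t$ gives $W\le\sum_tv_t(r_t-\sum_ic_{i,t})$. By (7),

$$W-W^{\rm NEM}\le\Delta\sum_{\text{owners }i}\ \sum_tX_t(u_{i,t}-a_t),\tag{12}$$

with equality if $z_t=0$ for all $t$.

For $\ell<n$, the right side of (12) has maximum $\Delta QF\xi_\ell$, reached by placing all of $\boldsymbol u$ in block $\ell$. Equality holds if each neighbor consumes $\bar c-u_t$ in the charging form, or $u_t$ in the idling form. For $\ell=n$, the right side is at most zero, and the stand-alone schedules attain $W=W^{\rm NEM}$. This proves the first claim.

Now let $f_b$ be the mechanism's expected total of $u_{i,t}$ over all owners in block $b$ of scenario $n$. Then $\sum_bf_b=QF$. By causality, the total in block $b$ has the same expectation in every scenario $\ell\ge b$. Therefore

$$\mathbb E\sum_{i,t}X_tu_{i,t}=\sum_b\beta^{b-1}\xi_bf_b=\gamma QF.$$

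Also $\mathbb E\sum_tX_ta_t=F\Pr(\ell=n)=\gamma F$. Taking expectations in (12) proves the second claim. Finally,

$$\mathbb E\rho_\ell=\sum_{b<n}\beta^{b-1}(1-\beta)\beta^{n-b}=(n-1)(1-\beta)\gamma.\qquad∎$$

### B. Proof of Theorem 1

Take $\beta=1-\kappa/n$. By Lemma 1, the expected regret is at least $\Delta QF\,\mathbb E\rho_\ell$. At $\kappa=1$, we have $\mathbb E\rho_\ell=\beta^n$, which proves (a).

For (b), the regret bound gives $W-W^{\rm NEM}\ge\Delta QF(\rho_\ell-R)$ in each scenario $\ell<n$. In scenario $n$, revenue adequacy gives

$$W\ge\sum_iS_i\ge W^{\rm NEM}-\Delta QF\cdot L.$$

Averaging over $\ell$ and applying Lemma 1,

$$(1-\gamma)R+\gamma L\ge(n-1)(1-\beta)\gamma.$$

Since $\theta_n(\kappa)=\beta\gamma$,

$$(1-\gamma)\theta_n(\kappa)+\gamma\varepsilon_n(\kappa)=\gamma(\beta-1+\kappa)=(n-1)(1-\beta)\gamma.$$

Subtracting gives (4). If $L=0$, then $\varepsilon_n(\kappa)\ge0$ and (4) imply $R\ge\theta_n(\kappa)$ for every $\kappa>0$. Letting $\kappa\to0$ gives $R\ge1$. ∎

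### C. Proof of Proposition 1

Use scenario $\ell=1$. In the first block, $v_t$ lies strictly between $\pi^-$ and $\pi^+$. Each neighbor therefore demands $0$ at $\pi^+$ and $\bar c$ at $\pi^-$, so the TPR thresholds are $Qm$ and $Q(\bar c+M)$.

The total generation is $Q\bar c$. As long as the owners have chosen $u_t=0$, we have $m=0$ in the charging form and $m=(\bar c-F)^+$ in the idling form. In both cases $Qm<Q\bar c<Q(\bar c+M)$. By induction, TPR posts the NEM tariff throughout the first block, and the owners keep choosing $u_t=0$.

After that block $X_t=0$, so (12) gives $W\le W^{\rm NEM}$. By Lemma 1, the regret is at least $\Delta QF\beta^{n-1}$. Choose $\beta$ close to one. ∎

## Appendix B: Proof of Proposition 3

For $\kappa=0$, the claims follow from (7). Let $\kappa>0$. The schedule is feasible because $\underline u_t\le u_t\le\overline u_t$ for every $t$. Write $x_t=x_t(X_t)$ and $h_t=h_t(\cdot\,;X_t)$.

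Bernoulli's inequality gives $(1-\kappa/n)^{n/2}\ge1-\kappa/2$. Hence every ledger value $y$ satisfies

$$y\ \ge\ \theta\ \ge\ (1+\delta)^2/4\ >\ \delta.\tag{13}$$

In particular $(h_t-y_{t-1})^+\le X_t$, so $0\le x_t\le\hat c\le\bar c$.

*Step 1 (The requests earn enough).* By (8), $X_tx_t=\int y_t-\int y_{t-1}$. Summing over $t$,

$$\sum_tX_tx_t=\int_0^Fy_T(s)\,ds-\theta F.\tag{14}$$

For $v\ge0$, let $\mu_t(v)$ be the length of $\{s:y_t(s)>v\}$. This set is a terminal segment of $[0,F)$. Consequently, if $h_t>v$ on an initial segment of length $w$, then

$$\mu_t(v)\ge\min\{F,\ \mu_{t-1}(v)+w\}.$$

For any feasible $\boldsymbol u'$, we have $h_t\ge X_t$ on $[0,u'_t)$. Since $\sum_tu'_t=F$, it follows that

$$\mu_T(v)\ge\sum_tu'_t\,\mathbf 1(X_t>v).$$

Integrating over $v\ge0$ gives $\int y_T\ge\sum_tX_tu'_t$.

Similarly, $h_t=X_t+\delta$ on $[0,a_t)$, and the same argument gives $\int y_T\ge\sum_tX_ta_t+\delta F$. By (14), inequalities (9) and (10) hold with $x_t$ in place of $u_t$.

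*Step 2 (The requests total at most $F$).* Put

$$\beta=1-\kappa/n,\qquad \alpha=1-\beta+\beta\ln\beta,\qquad \varphi(y)=\ln\min\{1,y\}.$$

The inequality $\ln(w/\beta)\le w/\beta-1$ can be written as

$$1-w\le\alpha-\beta\ln w\qquad(w>0).\tag{15}$$

Setting $w=1$ shows that $\alpha\ge0$.

Fix $t$ with $X=X_t>0$ and a point $s<\hat c$. Write $y=y_{t-1}(s)$ and $h=h_t(s)$. We claim that, whenever $h>y$,

$$\frac{h-y}X\le1-\frac{\min\{1,y\}}{\min\{1,h\}}+\delta\,\mathbf 1(s<a_t).\tag{16}$$

There are three cases.

- If $s\ge a_t$, then $h=X\le1$, and (16) is an equality.
- If $s<a_t$ and $h\ge1$, then $y>\delta$ and $X\le1$ give
$$\frac{h-y}X=1-\frac{y-\delta}X\le1-y+\delta\le1-\min\{1,y\}+\delta.$$
- If $s<a_t$ and $h<1$, then (13) gives $y\ge(1+\delta)^2/4\ge h(1+\delta-h)$. Equivalently, $h-y\le h(h-\delta)$. Since $X=h-\delta$,
$$\frac{h-y}X=\frac{h-y}h+\delta\,\frac{h-y}{h(h-\delta)}\le1-\frac yh+\delta.$$

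Combining (15) and (16),

$$\frac{(h-y)^+}X\le\alpha+\beta\big[\varphi(\max\{h,y\})-\varphi(y)\big]+\delta\,\mathbf 1(s<a_t).$$

This also holds when $h\le y$, because $\alpha\ge0$.

Let $\Phi_t=\int_0^F\varphi(y_t(s))\,ds$, which is unchanged by rearrangement. Integrating over $s\in[0,\hat c)$ gives

$$x_t\le\alpha\hat c+\beta(\Phi_t-\Phi_{t-1})+\delta a_t.$$

The same bound holds trivially if $X_t=0$. Now sum over $t$, using $\hat cT=nF$, $\Phi_0=nF\ln\beta$, $\Phi_T\le0$, and $\sum_ta_t=F$:

$$\sum_tx_t\le nF(\alpha-\beta\ln\beta)+\delta F=(\kappa+\delta)F=F.$$

*Step 3 (Clipping does not reduce the earnings).* We show that $\sum_tX_tu_t\ge\sum_tX_tx_t$. This is immediate if $u_t\ge x_t$ for all $t$. Otherwise, let $t_0$ be the first interval with $u_{t_0}<x_{t_0}$. Then $u_{t_0}=\overline u_{t_0}<\bar c$, so the total $F$ is reached at $t_0$. Thus $u_t\le x_t$ for all $t\ge t_0$.

Suppose that $t<t_0$, $X_t<1$, and $u_t>x_t$. Then $u_t=\underline u_t>0$, which forces every later $u$ to equal $\bar c$. This contradicts $u_{t_0}<\bar c$. So for each $t<t_0$, either $u_t=x_t$ or $X_t=1$.

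In every interval, therefore, $X_t(u_t-x_t)\ge u_t-x_t$. By Step 2,

$$\sum_tX_t(u_t-x_t)\ge F-\sum_tx_t\ge0.$$

Together with Step 1, this proves (9) and (10). ∎

## Appendix C: Proof of Theorem 3

*Lower bound.* Let $\Gamma$ bound the absolute total charge in any interval. Given a price sequence, assign household 1 the generation $\Gamma$, the consumption interval $[0,2\Gamma]$, and the utility $\lambda_tp$. Give the other households no generation and no non-deferrable demand. Then

$$W\le\sum_t\lambda_t\Big(\Gamma-\sum_ic_{i,t}\Big),$$

with equality when household 1 consumes the residual generation. The regret is thus at least $\max_{\boldsymbol c'}\sum_j\boldsymbol\lambda\cdot(\boldsymbol c_j-\boldsymbol c'_j)$.

By convexity, the mechanism's expected schedule is a feasible causal strategy for the buyer. Its worst-case regret is therefore at least $\mathcal R(\mathcal C)$.

*Upper bound.* Let $\mathcal A_T^R$ be the set of pairs $(\boldsymbol\lambda,\boldsymbol c)\in[\pi^-,\pi^+]^T\times\mathcal C$ for which the buyer's regret is at most $R$. Recursively, let $\mathcal A_{t-1}^R$ consist of the histories of prices and charges through $t-1$ that, for every $\lambda_t$, some charge vector extends into $\mathcal A_t^R$. A strategy guaranteeing $R$ exists exactly when the empty history belongs to $\mathcal A_0^R$.

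Each $\mathcal A_{t-1}^R$ is an intersection of projections of slices of $\mathcal A_t^R$. By backward induction, all these sets are compact, and they are convex in the charges for fixed prices.

Nested nonempty compact sets have a common point. A second backward induction therefore gives

$$\mathcal A_t^{\mathcal R(\mathcal C)}=\bigcap_{R>\mathcal R(\mathcal C)}\mathcal A_t^R.$$

Hence the empty history belongs to $\mathcal A_0^{\mathcal R(\mathcal C)}$.

In interval $t$, let the joint bid at price $\lambda$ consist of the totals of all charge vectors that extend the current history into $\mathcal A_t^{\mathcal R(\mathcal C)}$. It has nonempty interval values and a compact graph, so CPR clears it. Implement a charge vector of this kind with the accepted total. The final history lies in $\mathcal A_T^{\mathcal R(\mathcal C)}$, and (5) with $\mathcal S=[N]$ bounds the community regret by $\mathcal R(\mathcal C)$. ∎

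## Appendix D: Proof of Theorem 4

### A. Part (a)

Fix a household, and let

$$Y_j=\boldsymbol\lambda\cdot\Big(\boldsymbol c_j^\circ-\sum_\nu q_j^\nu\boldsymbol c_j^\nu\Big).$$

By (7), $|Y_j|\le G$. Also $A_j=A_{j-1}+w_jY_j\ge(1-\eta)A_{j-1}>0$. Thus the household's total charging cost exceeds that of its stand-alone schedule by less than $B$. Inequality (5) gives the exposure bound.

Put $\bar A=G/\eta$, and define

$$\Psi(A)=\begin{cases}\bar A\,\big(1+\ln(A/\bar A)\big),&0<A\le\bar A,\\ A,&A>\bar A.\end{cases}$$

The function $\Psi(A)-A$ is nonpositive and nondecreasing, and $\Psi$ is everywhere at least its logarithmic branch. We claim that

$$\Psi(A_j)-\Psi(A_{j-1})\ge Y_j-\eta G.\tag{17}$$

If $A_{j-1}\le\bar A$, then $A_j=A_{j-1}(1+Y_j/\bar A)$. Since $|Y_j|/\bar A\le1/2$, the left side of (17) is at least

$$\bar A\ln(1+Y_j/\bar A)\ge Y_j-Y_j^2/\bar A\ge Y_j-\eta G.$$

If $A_{j-1}>\bar A$, the left side equals $Y_j+\Psi(A_j)-A_j$. By monotonicity, this is at least its value for $A_{j-1}=\bar A$, which the first case covers.

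Sum (17), and use $\Psi(A)\le A$ and $B-\Psi(B)\le\bar A(\ln(\bar A/B))^+$. We obtain

$$\sum_jw_jY_j\ge\sum_jY_j-\eta GK-\frac G\eta\Big(\ln\frac G{\eta B}\Big)^+.\tag{18}$$

We next use the standard bound for exponential weights [20, Thm. 2.2]. Consider $H+1$ experts and at most $K$ rounds, where the losses in each round lie in an interval of length $G$. With the weights $q_j^\nu$, the weighted loss exceeds the loss of every expert by at most $G\sqrt{K\ln(H+1)/2}$, on every loss sequence. The range condition holds here by (7).

Combining this bound with (18) gives

$$\sum_{j\in\mathcal J_i}\boldsymbol\lambda\cdot(\boldsymbol c_j-\boldsymbol c_j^\nu)\le\mathcal E$$

for every household $i$ and each of its $H+1$ schedules. Sum over households and apply (5). For $\nu\in\mathcal V$, this gives $W^\nu-W\le N\mathcal E$. For the virtual ledger, Proposition 3 gives the comparison with $W^*$.

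### B. Part (b)

The upper bounds follow from Theorem 2 with $\kappa=0$ when $B=0$, and from part (a) with $H=0$ and $G=\Delta F$ when $B>0$.

For the lower bounds, draw independent scenarios $\ell_1,\dots,\ell_K$ as in Lemma 1. Suppose the worst-case regret is $R\cdot\Delta QF$. Put

$$\Xi=\frac{W-W^{\rm NEM}}{\Delta QF},\qquad \Sigma=\sum_{j=1}^K\rho_{\ell_j},\qquad b=\frac{2B}{\Delta F}.$$

Applying Lemma 1 in each window, conditionally on the past, gives $\mathbb E\,\Xi\le0$. Revenue adequacy and the exposure bound give $\Xi\ge-b$. The regret bound gives $\Xi\ge\Sigma-R$. Hence $\Xi+b\ge(\Sigma-R)^+$, and

$$b\ge\mathbb E(\Sigma-R)^+.\tag{19}$$

If $B=0$, then $R$ is at least the largest value of $\Sigma$, which is $K\beta$. Letting $\beta\to1$ gives $R\ge K$.

If $B>0$, take $\beta=1-1/n$. The variables $\rho_{\ell_j}$ are then i.i.d. and bounded, with mean $\theta=(1-1/n)^n$ and a standard deviation $\sigma>0$ depending only on $n$. Cramér's theorem [21, Sec. XVI.7] states that, when $x\to\infty$ and $x=o(K^{1/6})$,

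$$\Pr\big(\Sigma>\theta K+\sigma x\sqrt K\big)\sim\frac{e^{-x^2/2}}{x\sqrt{2\pi}}.$$

Choose $x=\sqrt{(\ln K)/2}$. If $R\le\theta K+\sigma x\sqrt K/2$, then (19) gives

$$b\ge(1+o(1))\,\frac{\sigma K^{1/4}}{2\sqrt{2\pi}},$$

which is false for large $K$. Therefore $R\ge\theta K+\sigma\sqrt{(K\ln K)/8}$ for all sufficiently large $K$. ∎
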